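# Exact Diversity Subsampling: I.I.D. Uniform Subsamples from Data of Unknown Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity subsampling looks for observations that behave like an independent uniform sample. Weighting by an estimated density reaches this goal only approximately. We ask whether it can be reached exactly when the density is unknown, and how much data that takes. For β-Hölder densities on $[0,1]^q$ that are bounded away from zero, we construct a rule that reads observations until a random time and then selects $n$ of them that are exactly i.i.d. uniform. If $n$ stays a fixed fraction below $N\min f$, the rule needs more than $N$ observations with probability $O(nN^{-\beta/q})$. We prove a matching lower bound for all rules. Consequently, exact subsampling attains the rate of acceptance-rejection sampling with a known density if and only if $\beta>q$. We also characterize the density classes and targets for which exact subsampling is possible at all, and we determine the critical moment of the number of observations read.

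## 1. Introduction

When responses are costly to observe, one often observes them only for a subsample whose predictors are spread evenly over the data space. Shang, Apley, and Mehrotra (2022) proposed a precise goal for this step: the subsample should be, as nearly as possible, an independent and identically distributed (i.i.d.) uniform sample. Their diversity subsampling (DS) algorithm draws observations with probabilities inversely proportional to an estimated density. They prove convergence in distribution for a fixed subsample size when the true density is used. They also observe that, on a region of unit volume, no method can stay uniform beyond about $Nf_{\min}$ points, where $N$ is the data size and $f_{\min}$ is the minimum of the density. They call this size the deviation point. We ask whether the subsample can be *exactly* i.i.d. uniform without knowledge of the density, and whether it can be so all the way to the deviation point.

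Suppose $X_1,X_2,\dots\in\mathbb R^q$ are i.i.d. with an unknown density $f$ in a known class $\mathcal F$, and let $g_f$ be the target density. An *exact sampler of size $n$* is a randomized rule, not depending on $f$, that reads the observations until a stopping time $T$ and returns $n$ of them, with distinct indices. For every $f\in\mathcal F$, we require that $T<\infty$ almost surely (a.s.) and that the returned points $Y=(Y_1,\dots,Y_n)$ have density $g_f^{\otimes n}$.

On a data set of fixed size $N$, such a rule may report that it needs more data. We therefore also define a *partial sampler with horizon $N$*. It reads $X_1,\dots,X_N$ and either fails or returns $n$ of them, subject to
$$P_f(\text{no failure},\ Y\in B)\le\int_B g_f^{\otimes n}\qquad\text{for all }B\text{ and all }f\in\mathcal F .$$
The output need not have the target law conditionally on success. However, any bound on the probability of a bad event under the ideal design carries over with no additive error. An exact sampler cut off at time $N$ is a partial sampler, and Lemma 2 gives a converse.

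Existing methods for related problems fall into three groups.

- Acceptance-rejection sampling (von Neumann 1951) is exact and uses $1/f_{\min}$ observations per uniform point on the unit cube, but it needs $f$. Error bounds for importance resampling (Skare et al. 2003) and optimal approximate selection rules (Block and Polyanskiy 2023, Günlü and Bloch 2026) also assume a known density ratio.
- Bernoulli factories (Keane and O'Brien 1994, Nacu and Peres 2005) simulate exactly from coins of unknown bias. A density value, however, is not a coin probability, and it has no unbiased estimator from a sample of fixed size (Rosenblatt 1956).
- Random sample sizes allow unbiased density estimates (Rychlik 1995), but debiased estimates can be negative. Jacob and Thiery (2015) show that no general device turns unbounded unbiased estimates of a quantity into nonnegative unbiased estimates of its reciprocal.

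To our knowledge, exact selection from an unknown nonparametric density has not been studied.

Our quantitative results concern the uniform target on $[0,1]^q$. Fix $\beta>0$ and $0<b<1<L$, and put $s=\lceil\beta\rceil$. Let $\|f\|_\beta$ be the largest of the sup norms of the derivatives of $f$ of orders $0,\dots,s-1$ and the $(\beta-s+1)$-Hölder constants of those of order $s-1$. Let $\mathcal H$ be the class of densities on $[0,1]^q$ with $f\ge b$ and $\|f\|_\beta\le L$.

We obtain four results. First, for fixed $\eta\in(0,1)$ and all $1\le n\le(1-\eta)bN$,
$$1-\exp\!\big(-c\,nN^{-\beta/q}\big)\ \le\ \inf_{\text{exact samplers}}\ \sup_{f\in\mathcal H}P_f(T>N)\ \le\ C\,nN^{-\beta/q}.\tag{1}$$
The upper bound holds at each $f$ up to $(1-\eta)$ times its own deviation point. Second, if $\beta>q$, a single rule produces an infinite i.i.d. uniform sequence using asymptotically $1/f_{\min}$ observations per point. This is impossible if $\beta\le q$. Third, for general classes and targets whose ratio $g_f/f$ has a known positive lower envelope, exact samplers exist if and only if this ratio has consistent lower confidence bounds. Lastly, moments of $T$ of order below $\beta/(2\beta+q)$ can be finite throughout $\mathcal H$, and those of larger order cannot.

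To illustrate, take $q=2$ and require that $N$ observations suffice with probability tending to one. For Lipschitz densities, this is possible precisely when $n=o(\sqrt N)$. With two bounded derivatives, it is possible precisely when $n=o(N)$. With three, $n$ can be any fixed fraction, less than one, of the deviation point.

Section 2 describes the algorithm. Section 3 treats general targets and classes. Section 4 proves (1) and its consequences, and Section 5 concludes. The appendices contain a coin construction and the proof of the moment result. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $q,\beta,L,b,\eta$.

## 2. The EDS Algorithm for Exact Diversity Subsampling

The exact diversity subsampling (EDS) algorithm runs a partial sampler for $\mathcal H$, which we describe in this section. If that fails, it continues with the completion rule of Lemma 2. The partial sampler rests on a selection step that is exact for a log-linear model whose parameter is unknown.

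***A local log-linear model.*** Let $K\ge1$ be a constant chosen below. Let $H$ and $h$ be the powers of $1/2$ with
$$N^{-1/2}\le H^q<2^qN^{-1/2},\qquad K/N\le h^q<2^qK/N .$$
We take $N$ large, so that $H=2^Jh$ with $J\ge1$. A dyadic cube of side $2^\ell h$ has *level* $\ell$. Cubes of level $0$ are *cells*, and cubes of level $J$ are *blocks*. On a block $Q$, write $\tilde f=f|Q|/\int_Qf$. The observations that fall in $Q$ have density $\tilde f/|Q|$, and
$$|\tilde f-1|\le CH^{\min(\beta,1)}.\tag{2}$$

Cut each cell into $d=s^q$ congruent subcubes, and call their centers *nodes*. For a node $v$, let $t_v$ be zero outside the cell of $v$. On that cell, let $t_v$ be the polynomial of degree less than $s$ in each variable that equals $1$ at $v$ and $0$ at the other nodes. Define vectors indexed by the nodes in $Q$ by $t(x)=(t_v(x))_v$ and $\theta=(\log\tilde f(v))_v$.

There is a constant $\Lambda=\Lambda(q,s)\ge1$ with $\|t(x)\|_1\le\Lambda$. Since $\|\log f\|_\beta\le C$ and interpolation reproduces Taylor polynomials of degree less than $s$,
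$$|\theta\cdot t(x)-\log\tilde f(x)|\le Ch^\beta\qquad(x\in Q).\tag{3}$$
Set $\epsilon=\eta/(16\Lambda)$ and $\alpha=e^{-2\epsilon\Lambda}$, so that $\alpha^2\ge1-\eta/4$. By (2), $|\theta_v|\le\epsilon/2$ for large $N$. Define the probability densities
$$p_\theta(x)\propto e^{\theta\cdot t(x)}\quad(x\in Q),\qquad \nu_\theta(z)\propto e^{\theta\cdot z-\epsilon\|z\|_1}.$$

***The exchange step.*** The algorithm carries an auxiliary vector $Z$. Given a candidate observation $X\in Q$, a uniform *reference point* $X'\in Q$, and a uniform $U\in[0,1]$, it computes
$$Z^*=Z+t(X)-t(X'),\qquad \varrho=\exp\big(\epsilon\|Z\|_1-\epsilon\|Z^*\|_1\big)\in[\alpha,1/\alpha].\tag{4}$$
It selects $X$ if $U\le\alpha\varrho$, and it replaces $Z$ by $Z^*$ if $U\le\varrho$.

The step does not involve $\theta$, and it uses only the coordinates of $Z$ in the cells of $X$ and $X'$. Lemma 3 shows that the selected points are exactly i.i.d. uniform if the candidates have density $p_\theta$ and $Z$ starts with density $\nu_\theta$. Thus one draw from $\nu_\theta$ takes the place of the value of $\theta$, and it can be reused indefinitely.

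***Generating the auxiliary vector.*** Toss a coin with head probability $p$ until the first head, and add one standard exponential variable for each toss. The sum is exponential with rate $p$. Under $\nu_\theta$, the coordinates $Z_v$ are independent, and $Z_v$ is an exponential of rate $\epsilon-\theta_v$ minus an independent exponential of rate $\epsilon+\theta_v$. So $Z_v$ can be generated from coins with head probabilities $\epsilon\pm\theta_v$.

We imitate these coins with data. Let $\kappa$ be a constant. A *token* for a cube $R\subset Q$ is a vector of $d$ independent Poisson counts, whose means are $\kappa$ times the averages of $\tilde f$ over the $d$ congruent subcubes of $R$. Reading a Poisson number of observations in $Q$, with mean $\kappa d|Q|/(2^\ell h)^q$, gives independent tokens for all the cubes of level $\ell$ in $Q$, one for each.

By Lemma 5 in Appendix A, one token for a level-$\ell$ cube containing $v$ gives one toss, for either choice of sign. Its head probability lies in $[\epsilon/2,3\epsilon/2]$ and is within $C(2^\ell h)^\beta$ of $\epsilon\pm\theta_v$. Together with (3), this gives a constant $C_1$ such that, with $\delta_\ell=C_12^{\ell\beta}N^{-\beta/q}$:

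- **(A)** The density of a candidate is within a factor $e^{\pm\delta_0}$ of $p_\theta$.
- **(B)** Each outcome of a level-$\ell$ toss has probability within a factor $e^{\pm\delta_\ell}$ of its intended value.

Each cube receives $m_0$ tokens. The constants are fixed in this order: $\epsilon$, then $\kappa$ (Lemma 5), then $m_0$ (Lemma 4), then $K=8m_0\kappa d/(\eta b)$, and finally $C_1$.

> **Procedure 1. The partial sampler of the EDS algorithm**
>
> **Input:** $n$ and $X_1,\dots,X_N$.
>
> 1. Draw blocks $Q_1,\dots,Q_n$ independently and uniformly. Let $n_Q$ be the number of times that $Q$ is drawn. Carry out steps 2–5 in each block $Q$. Fail if the observations in some block run out.
> 2. Draw uniforms $U_1,U_2,\dots$ until $n_Q$ of them are at most $\alpha^2$, and let $M_Q$ be the number drawn. Take the first $M_Q$ observations in $Q$ as candidates, and draw $M_Q$ reference points.
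> 3. Use the next observations in $Q$ to make $m_0$ tokens for every cube of levels $0,\dots,J$ in $Q$.
> 4. Call a cell *active* if it contains a candidate or a reference point. Generate $Z_v$ for the nodes of the active cells, in a fixed order. For each toss, spend a token of the smallest cube containing $v$ that still has one. If there is none, declare an *overflow* and fail.
> 5. Apply the exchange step to the candidates in order, using $U_1,\dots,U_{M_Q}$. Keep the first $n_Q$ selected points. There are enough, since $\alpha\varrho\ge\alpha^2$.
> 6. Let $\Delta=\delta_0\sum_QM_Q+\sum_\ell\delta_\ell\cdot(\text{number of level-}\ell\text{ tokens spent})$. Fail with probability $1-e^{-\Delta}$.
>
> **Output:** $Y_1,\dots,Y_n$, where $Y_i$ is the next unused kept point of the block $Q_i$.

***Connection to Monte Carlo methods.*** The exchange step combines known ideas. The vector $Z$ trades sufficient statistics with the data, like the "demon" of Creutz (1983). Unknown factors cancel in a swap, as in the exchange algorithm of Murray et al. (2006). Laplace tails keep $\varrho$ near one, as in Dwork et al. (2006). The independence of the past output and the present state is analogous to the theorem of Burke (1956) for queues.

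## 3. Generalization to Other Targets and Density Classes

In this section $\mathcal F$ is arbitrary, and $g_f$ is any density that vanishes outside $S_f=\{f>0\}$. It may depend on $f$, as the uniform density on an unknown support does. Write $r_f=g_f/f$ on $S_f$. A *statistic* $W(x)$ is a jointly measurable function of $x$ and of a fixed finite number of observations. The following condition turns out to decide whether exact sampling is possible.

**Condition (L).** There are nonnegative statistics $W_1,W_2,\dots$, each bounded by a constant, such that for every $f\in\mathcal F$,
$$\sup_kE_fW_k(x)=r_f(x)\quad\text{for almost every }x\in S_f.$$

We first record a representation. Consider a rule that reads $N$ observations and either fails or returns $n$ of them. For an ordered $n$-tuple of distinct indices, place $y=(y_1,\dots,y_n)$ at those positions and $z=(z_1,\dots,z_{N-n})$ at the others, and take the probability that the rule returns that tuple. Let $V(y;z)\in[0,N^n]$ be the sum of these probabilities over all tuples. The output then has the subprobability density
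$$f^{\otimes n}(y)\,E_fV(y;X_1,\dots,X_{N-n}).\tag{5}$$

The next lemma is a version of the theorem of Keane and O'Brien (1994). We include the short proof.

**Lemma 1.** *Let $\Phi$ be a continuous function from the closed probability simplex in $\mathbb R^k$ to $(0,1)$. From a.s. finitely many draws from an unknown probability vector $p$, one can toss a coin with head probability $\Phi(p)$.*

*Proof.* Put $\Phi_0=\Phi$. Suppose $\Phi_j$ is continuous with values in $(0,1)$. By compactness, its values lie in some $[c_j,1-c_j]$ with $c_j>0$. Let $\hat p_j$ be the empirical law of a fixed number of draws. By uniform continuity, this number can be chosen so that the polynomial $\Psi_j(p)=E_p\Phi_j(\hat p_j)$ is uniformly within $c_j/2$ of $\Phi_j(p)$. Then $\Phi_{j+1}=2\Phi_j-\Psi_j$ is again continuous with values in $(0,1)$. It follows that $\Phi=\sum_{j\ge0}2^{-j-1}\Psi_j$. Choose $j$ with probability $2^{-j-1}$, and return heads with probability $\Phi_j(\hat p_j)$. ∎

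We now complete a partial sampler by drawing from the mass that it misses. This idea is standard when the missing mass can be computed (see Göbel et al. 2024). Here that mass depends on the unknown $f$.

**Lemma 2.** *Assume (L). Given a partial sampler of size $n$ with horizon $N$, and given $\delta\in(0,1)$, there is an exact sampler of size $n$ such that*
$$P_f(T\le N)\ge(1-\delta)\,P_f(\text{the partial sampler does not fail})\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Let $V_1$ be the statistic in (5). Let $V_2,V_3,\dots$ enumerate the products $\prod_{i=1}^nW_{k_i}(y_i)$, with the factors computed from disjoint observations. Put $u_j(y)=E_fV_j(y)$. By (L) and the definition of a partial sampler, $f^{\otimes n}\sup_ju_j=g_f^{\otimes n}$ almost everywhere. Define
$$v_k=(1-\delta^k)\max_{j\le k}u_j .$$
Then $f^{\otimes n}v_k$ increases to $g_f^{\otimes n}$, and $\int f^{\otimes n}v_k\le1-\delta^k$.

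Fix $k\ge2$, let $B$ bound $V_1,\dots,V_k$, and put $B_k=kB$. We claim that, given $y$, fresh observations yield a coin with head probability $(v_k-v_{k-1})(y)/B_k$. We use a Bernoulli race (Dughmi et al. 2017). A *trial* chooses a label $j\le k$ uniformly, computes $V_j(y)$, and succeeds with probability $V_j(y)/B$. Its success probability is $\sigma/B_k$, where $\sigma=\sum_{j\le k}u_j(y)$.

If a first trial fails, return tails. Otherwise $\sigma>0$, and the labels of further successful trials are i.i.d. with law $p=(u_j(y)/\sigma)_j$. Apply Lemma 1 to these labels with
$$\Phi(p)=(1-\delta^k)\max_{j\le k}p_j-(1-\delta^{k-1})\max_{j<k}p_j .$$
This function is continuous and lies between $(\delta^{k-1}-\delta^k)/k$ and $1-\delta^k$. Since $\sigma\Phi(p)=(v_k-v_{k-1})(y)$, the claim follows.

The exact sampler works in stages. Stage 1 runs the partial sampler and keeps its output with probability $1-\delta$. This contributes $f^{\otimes n}v_1$ to the output density.

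Stage $k\ge2$ has $s_k=\lceil2B_k\delta^{-k}\rceil$ rounds. We define them inductively so that each contributes $f^{\otimes n}(v_k-v_{k-1})/s_k$. Let $\rho$ be the probability of reaching the current round. By the inductive hypothesis, $\rho\ge\delta^k$. Rerunning the finitely many earlier steps on fresh data gives a coin with head probability $\rho$. Lemma 1, applied to $\rho\mapsto B_k/(s_k\max(\rho,\delta^k))$, turns it into a coin with head probability $B_k/(s_k\rho)$.

The round reads $n$ fresh observations $y$. It independently tosses this coin and the coin of the claim, and it returns $y$ if both show heads. The round ends a.s., and its contribution is
$$\rho\cdot f^{\otimes n}\cdot\frac{B_k}{s_k\rho}\cdot\frac{v_k-v_{k-1}}{B_k}=f^{\otimes n}\,\frac{v_k-v_{k-1}}{s_k},$$
as required. The contributions sum to $g_f^{\otimes n}$. This has mass one, so $T<\infty$ a.s. ∎

**Theorem 1.** *For any $n\ge1$, an exact sampler of size $n$ exists if and only if (L) holds. Suppose in addition that $r_f(x)\ge r_0(x)>0$ on $S_f$ for a known measurable function $r_0$. Then (L) is equivalent to the existence of statistics $\underline r_m(x)$, based on $m$ observations, such that for every $f\in\mathcal F$ and almost every $x\in S_f$,*
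$$P_f\big(\underline r_m(x)\le r_f(x)\big)\ge0.95\ \text{ for all }m,\qquad \underline r_m(x)\to r_f(x)\ \text{ in probability.}\tag{6}$$

*Proof.* If (L) holds, apply Lemma 2 to the partial sampler that always fails. Conversely, take an exact sampler, keep only its first point, and cut it off at time $k$. Let $W_k$ be the statistic given by (5). Then $fE_fW_k$ increases to $g_f$ almost everywhere, which gives (L).

Assume (L), and suppose that $W_k\le b_k$ uses $m_k\ge1$ observations. Given $m$ observations, for each $k\le m$ with $m_k\le m$, average $\lfloor m/m_k\rfloor$ independent copies of $W_k(x)$ and subtract
$$b_k\sqrt{\frac{\log(20m^2)}{2\lfloor m/m_k\rfloor}}.$$
Let $\underline r_m(x)$ be the maximum of these numbers and $0$. By Hoeffding's inequality, $P_f(\underline r_m(x)>r_f(x))\le1/(20m)$. For fixed $k$, the $k$th number converges in probability to $E_fW_k(x)$. This proves (6).

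Assume (6). For $j\ge1$, clip $\underline r_m(x)$ to $[0,j]$, and let $M_{m,j}(x)$ be the median of an odd number of independent copies. Choose this number, depending only on $j$, so that $P_f(M_{m,j}(x)>r_f(x))\le j^{-3}$. Then $E_fM_{m,j}\le r_f+j^{-2}$, which is at most $(1+1/j)r_f$ wherever $r_0\ge1/j$. Hence the statistics
$$W_{m,j}(x)=\frac{M_{m,j}(x)}{1+1/j}\,\mathbf 1\{r_0(x)\ge1/j\}$$
have means at most $r_f(x)$. Letting $m\to\infty$ and then $j\to\infty$ shows that the supremum of these means is $r_f(x)$. ∎

We now give three examples. The first two use the following consequence of Markov's inequality. If $E_f|\hat r_m(x)-r_f(x)|\le\varepsilon_m\to0$ uniformly in $f$ and $x\in S_f$, then $\underline r_m=\hat r_m-20\varepsilon_m$ satisfies (6).

**Example 1 (Hölder densities).** For $\mathcal H$ and the uniform target, $r_f=1/f\ge1/L$. This ratio is uniformly estimable by (10) in Appendix A, so (L) holds.

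**Example 2 (unknown support).** Let $f$ vanish outside an unknown convex set $S\subset[0,1]^q$. On $S$, let $b\le f\le L$, and let $f$ have a known modulus of continuity $\omega$. Then one can select points that are exactly i.i.d. uniform on $S$.

To see this, note that $|S|\ge1/L$, so $S$ contains a ball of some radius $\tau=\tau(q,L)>0$. Shrink this ball toward $x\in S$ by a factor $u\in(0,1)$. The smaller ball lies in $S$ and contains a cube of a fixed grid whose cubes have diameter $u\tau$. Hence the largest average of $f$, over the grid cubes lying within distance $u\sqrt q$ of $x$, differs from $f(x)$ by at most $\omega(u\sqrt q)$. So $f(x)$ is uniformly estimable on $S$. The same is then true of $|S|=E_f[1/f(X)]$ and of $r_f=1/(|S|f)\ge1/L$.

**Example 3 (shape constraints).** Take the uniform target on $(0,1)$. *Exact sampling is possible for the class of all positive densities that are monotone or U-shaped.* Such a density is at least $f(x)$ on one whole side of $x$, so $r_f(x)\ge\min(x,1-x)$. Put $u=m^{-1/4}$, and let $\hat p$ be the larger of the empirical probabilities of $[x-u,x]$ and $[x,x+u]$. Set $\underline r_m(x)=(\hat p/u+2u)^{-1}$ if $u<\min(x,1-x)$, and $\underline r_m(x)=0$ otherwise. By Hoeffding's inequality, (6) holds at every continuity point of $f$.

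In contrast, *exact sampling is impossible for the class of smooth, weakly unimodal densities with values in $[2/3,3/2]$.* For each rational interval, take a density proportional to $1+\psi/2$, where $0\le\psi\le1$ is a smooth unimodal bump that equals $1$ on the interval and vanishes outside its threefold enlargement. For every $x$, this countable family contains a sequence $f_j\to1$ in $L^1$ with $f_j(x)\to3/2$. Under (L), for almost every $x$ and every $k$,
$$E_1W_k(x)=\lim_jE_{f_j}W_k(x)\le2/3,$$
where $E_1$ refers to the uniform density. This contradicts (L) at that density. The obstruction is of the one-sided kind studied by Donoho (1988).

## 4. Theoretical Performance Analysis

We return to the class $\mathcal H$ and the uniform target. Lemmas 3 and 4 analyze an idealized form of Procedure 1. Theorem 2 transfers the result to the real procedure, and Theorem 3 shows that it is optimal.

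**Lemma 3.** *Let $Z\sim\nu_\theta$. Apply the exchange step repeatedly, with candidates of density $p_\theta$, where $Z$ and all candidates, reference points, and uniforms are independent. Then the outcomes of the steps are i.i.d. Each step selects its candidate with probability $\alpha$, and a selected point is uniform on $Q$.*

*Proof.* The triple $(Z,X,X')$ has density $\mu(z,x,x')=\nu_\theta(z)p_\theta(x)/|Q|$. The map
$$\iota(z,x,x')=\big(z+t(x)-t(x'),\,x',\,x\big)$$
is a volume-preserving involution. It leaves $\theta\cdot(z+t(x))$ unchanged, so $\mu\circ\iota=\varrho\mu$.

Replace the triple by its image under $\iota$ when $U\le\varrho$. The moved triples then have subprobability density $\min(\mu,\mu\circ\iota)$, and the unmoved triples have subprobability density $\mu-\min(\mu,\mu\circ\iota)$. The sum is $\mu$, so the new value of $Z$ has density $\nu_\theta$.

Selection has conditional probability $\alpha\varrho\le\min(1,\varrho)$ and implies a move. On this event, the old triple has subprobability density $\alpha\,\mu\circ\iota$. The new triple $(Z^*,X',X)$ therefore has subprobability density $\alpha\mu$, and $(Z^*,X)$ has subprobability density $\alpha\nu_\theta(z)/|Q|$. By subtraction, the new value of $Z$ has subprobability density $(1-\alpha)\nu_\theta$ on the event of no selection.

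Thus the outcome has the stated law, and the new value of $Z$ has density $\nu_\theta$ and is independent of the outcome. Induction on the steps completes the proof. ∎

Define the *ideal run* of Procedure 1 as follows. Candidates are drawn from $p_\theta$, and the tosses have exactly the head probabilities $\epsilon\pm\theta_v$. Tokens are counted and assigned to tosses as in step 4, but they do not affect the tosses, and the run never fails. Let $O_\ell$ be the number of tosses that are not assigned a token of level at most $\ell$. Thus $O_{-1}$ is the total number of tosses, and an overflow means that $O_J\ge1$.

**Lemma 4.** *There is a choice of $m_0$, depending only on $q,\beta,\epsilon$, such that in the ideal run*
$$EO_\ell\le Cn\,2^{-2\beta\ell}\qquad(-1\le\ell\le J).$$

*Proof.* Let $\mathcal A$ be the set of active cells. Then $E|\mathcal A|\le2E\sum_QM_Q=2n/\alpha^2$. Condition on $\mathcal A$. The numbers $G_I$ of tosses in the cells $I$ are independent, and they vanish for inactive cells. For an active cell, $G_I$ is a sum of $2d$ independent geometric variables with success probabilities at least $\epsilon/2$. Hence $Ee^{\lambda G_I}\le C_2$ for some $\lambda>0$ and $C_2$ that depend only on $\epsilon$ and $d$. This proves the case $\ell=-1$.

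For a cube $R$, let $O(R)$ count the tosses at nodes in $R$ that get no token from $R$ or its dyadic subcubes. Whatever the order of the tosses,
$$O(I)=(G_I-m_0)_+,\qquad O(R)=\Big(\sum_{R'}O(R')-m_0\Big)_+,$$
where $R'$ runs over the $2^q$ children of $R$. Put $\varphi(R)=E[e^{\lambda O(R)}\mid\mathcal A]-1$. For $u\ge0$ we have $e^{\lambda(u-m_0)_+}-1\le e^{-\lambda m_0}(e^{\lambda u}-1)$. By independence,
$$\varphi(I)\le C_2e^{-\lambda m_0}\mathbf 1\{I\in\mathcal A\},\qquad \varphi(R)\le e^{-\lambda m_0}\Big(\prod_{R'}(1+\varphi(R'))-1\Big).$$
If all $\varphi(R')\le1$, the last bracket is at most $2^{2^q}\sum_{R'}\varphi(R')$. Choose $m_0$ so that
$$C_2e^{-\lambda m_0}\le1,\qquad 2^{2^q}e^{-\lambda m_0}\le\min(2^{-q},2^{-2\beta}).$$
By induction on the level, $\varphi\le1$ for every cube, and the sum of $\varphi$ over the cubes of level $\ell$ is at most $2^{-2\beta\ell}|\mathcal A|$. Since $E[O(R)\mid\mathcal A]\le\varphi(R)/\lambda$, the result follows. ∎

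**Theorem 2.** *Fix $\eta\in(0,1)$. For all $1\le n\le N$, there is an exact sampler of size $n$ for $\mathcal H$ such that*
$$P_f(T>N)\le C\,nN^{-\beta/q}\qquad\text{for every }f\in\mathcal H\text{ with }n\le(1-\eta)Nf_{\min}.$$

*Proof.* For bounded $N$, the bound is trivial once $C$ is large, and an exact sampler exists by Example 1. So assume that $N$ is large.

*The ideal run is exact.* We may imagine that all coordinates of $Z$ are generated, since those of inactive cells cancel in (4). We may also imagine that the exchange steps continue forever, since the first $n_Q$ selections occur within the first $M_Q$ steps. By Lemma 3, given $Q_1,\dots,Q_n$, the kept points are independent and uniform in their blocks. So the ideal output is i.i.d. uniform on $[0,1]^q$.

*Comparison with the real run.* For the moment, let Procedure 1 read from the infinite sequence of observations. The observations in the different blocks form independent i.i.d. sequences. Let the *transcript* consist of the block labels, the uniforms $U_i$, the reference points, the candidates, the toss outcomes, and the exponential variables. It does not include the token counts. The transcript determines $\Delta$, the output, and the token assigned to each toss.

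The tokens are independent of each other and of the candidates, and each is used at most once. Therefore (B) holds conditionally on the earlier part of the transcript. By (A) and (B), on transcripts without overflow,
$$e^{-\Delta}\le\frac{dP_{\rm real}}{dP_{\rm ideal}}\le e^{\Delta}.\tag{7}$$
Step 6 multiplies the real law by $e^{-\Delta}$. By the upper bound in (7), the output then has subprobability density at most $1$. By the lower bound, the success probability is at least $E_{\rm ideal}[e^{-2\Delta};\,O_J=0]$. So the failure probability is at most $2E_{\rm ideal}\Delta+E_{\rm ideal}O_J$.

At most $O_{\ell-1}$ tokens of level $\ell$ are spent. Lemma 4 gives
$$E_{\rm ideal}\Delta\le\frac{n\delta_0}{\alpha^2}+\sum_{\ell=0}^J\delta_\ell\,E_{\rm ideal}O_{\ell-1}\le CnN^{-\beta/q}\sum_{\ell\ge0}2^{-\beta\ell}.$$
Also $2^{-J}=h/H\le CN^{-1/(2q)}$, so $E_{\rm ideal}O_J\le Cn2^{-2\beta J}\le CnN^{-\beta/q}$.

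*The data suffice.* Now restrict the procedure to $X_1,\dots,X_N$. This only adds failures, so Procedure 1 is a partial sampler for the whole class $\mathcal H$. Suppose $n\le(1-\eta)Nf_{\min}$, and put $w=N|Q|f_{\min}\ge b\sqrt N$. By Chernoff bounds, each of the following holds in a given block $Q$ except with probability $Ce^{-cw}$.

1. We have $n_Q\le(1-7\eta/8)w$, because its mean is at most $(1-\eta)w$.
2. At least $(1-7\eta/8)w$ of the first $\lfloor(1-\eta/2)w\rfloor$ uniforms are at most $\alpha^2$, because the mean count is at least $(1-3\eta/4)w-1$.
3. The tokens use at most $\eta w/3$ observations, because their number is Poisson with mean at most $2m_0\kappa dN|Q|/K\le\eta w/4$.
4. At least $(1-\eta/6)w$ of $X_1,\dots,X_N$ lie in $Q$, because the mean count is at least $w$.

The first two statements give $M_Q\le(1-\eta/2)w$. The last two then show that the block has enough observations. There are at most $\sqrt N$ blocks, so the added failure probability is at most $C\sqrt Ne^{-c\sqrt N}\le CN^{-\beta/q}$.

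Finally, apply Lemma 2 with $\delta=N^{-\beta/q}$. ∎

Call $f\in\mathcal H$ *interior* if $\|f\|_\beta<L$ and $f_{\min}>b$. The uniform density is interior. The next lower bound holds at every such density.

**Theorem 3.** *Let $f$ be interior. There is $c_f>0$ such that, for all $n$ and $N$, every exact sampler of size $n$ for $\mathcal H$ satisfies*
$$P_f(T\le N)\le\exp\!\big(-c_f\,nN^{-\beta/q}\big).$$
*The same bound holds for the success probability of every partial sampler with horizon $N$.*

*Proof.* It suffices to treat partial samplers, with $n\le N$. Fix a smooth function $0\le\psi\le1$ that equals $1$ on $[0,1]^q$ and is supported in $(-1,2)^q$. In this proof, $h$ denotes the reciprocal of a positive integer. Cut $[0,1]^q$ into cubes $I$ of side $h$, and let $\psi_I$ be the translated and rescaled copy of $\psi$ that equals $1$ on $I$. For a set $A$ of these cubes and $a=a_0h^\beta$, define
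$$f_A=\frac{f}{\zeta_A}\Big(1+a\sum_{I\in A}\psi_I\Big),\qquad 1\le\zeta_A\le1+3^qLa|A|h^q,\tag{8}$$
where $\zeta_A$ is the normalizing constant. The bumps have bounded overlap, so $\|\sum_{I\in A}\psi_I\|_\beta\le Ch^{-\beta}$. Hence $\|f_A-f\|_\beta\le Ca_0$. Fix $a_0\in(0,1]$, depending on $f$, so that $f_A\in\mathcal H$ for all $h$ and $A$.

Now take $1/h=\lceil(4\cdot3^qLN)^{1/q}\rceil$. Then $\zeta_A^N\le e^{an/4}$ whenever $|A|\le n$. Write $\pi_f(y)$ for the density (5). There are finitely many sets $A$, so for almost every $y$ we have $\pi_{f_A}(y)\le1$ for all $A$ at once.

For such a $y$, let $A$ be the set of cubes containing $y_1,\dots,y_n$. Then $f_A\ge f/\zeta_A$ everywhere, and $f_A(y_i)\ge(1+a)f(y_i)/\zeta_A$. Since $V\ge0$ in (5),
$$1\ge\pi_{f_A}(y)\ge(1+a)^n\zeta_A^{-N}\pi_f(y)\ge e^{an/4}\pi_f(y),$$
where we used $1+a\ge e^{a/2}$. Integrating over $y$ bounds the success probability by $e^{-an/4}$. Since $a\ge ca_0N^{-\beta/q}$, the result follows. ∎

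Theorems 2 and 3 prove (1). The sampler in Theorem 2 is built for given $n$ and $N$, and we now remove that dependence. A *sequential sampler* selects an infinite sequence of distinct observations that is i.i.d. uniform for every $f\in\mathcal H$. Let $T_n$ be the number of observations read when the $n$th point is selected.

**Corollary 1.** *Every sequential sampler has $\liminf_nT_n/n\ge1/f_{\min}$ a.s. If $\beta>q$, there is one for which*
$$T_n/n\to1/f_{\min}\quad\text{a.s., for every }f\in\mathcal H .$$
*If $\beta\le q$, then for no sequential sampler and no interior $f$ does $T_n/n$ converge in probability to a finite constant.*

*Proof.* The first claim is the deviation point argument of Shang et al. (2022). Count the selected points and all observations in a set $B$ of positive volume. The strong law gives $\liminf T_n/n\ge|B|/\int_Bf$, and we let $B$ shrink to a minimizer of $f$. For the last claim, Theorem 3 shows that $\sup_nP_f(T_n\le Mn)<1$ for every integer $M\ge1$ when $\beta\le q$.

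Suppose $\beta>q$. We select in batches, each on fresh data. Let $N_j=j^A$, where the integer $A$ satisfies $A(\beta/q-1)\ge3$. Let $\hat\mu_j$ be the minimum of a histogram of $X_1,\dots,X_{j-1}$ with bin side $1/\lceil j^{1/(4q)}\rceil$, clipped to $[b,1]$, and put $\hat\mu_1=b$. These observations are read before batch $j$. By Hoeffding's inequality and the Borel–Cantelli lemma, $|\hat\mu_j-f_{\min}|=O(j^{-c})$ a.s.

Choose $\eta_j\in(0,1/3]$ tending to zero so slowly that, for large $j$, $\eta_j\ge1/\log j$ and the constant of Theorem 2 for $\eta_j$ is at most $j$. Batch $j$ runs the sampler of Theorem 2 with parameters $\eta_j$, $N_j$, and
$$n_j=\lceil(1-2\eta_j)\hat\mu_jN_j\rceil .$$
Given the past, the batch has a fixed size and is i.i.d. uniform. Therefore the concatenated sequence is i.i.d. uniform.

Almost surely, $n_j\le(1-\eta_j)N_jf_{\min}$ for all large $j$. For large $j$, the probability that this inequality holds and batch $j$ reads more than $N_j$ observations is at most $jN_j^{1-\beta/q}\le j^{-2}$. So, a.s., all large batches read at most $N_j$ observations. Since $n_j\sim N_jf_{\min}$ and $N_{j+1}=o(N_1+\dots+N_j)$, we obtain $\limsup T_n/n\le1/f_{\min}$. ∎

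The last result shows that exactness always carries a small risk of a very long wait. Its proof is in Appendix B.

**Theorem 4.** *Let $\gamma_*=\beta/(2\beta+q)$.*

*(i) There is an exact sampler of size one with $\sup_{f\in\mathcal H}P_f(T>N)\le CN^{-\gamma_*}$ for all $N$.*

*(ii) Every exact sampler for $\mathcal H$, of any size, has $E_fT^\gamma=\infty$ for every $\gamma>\gamma_*$ and every interior $f$.*

**Remark 1.** Since $\gamma_*<1/2$, even $E_f\sqrt T$ is infinite at interior densities, however large $\beta$ is. Repeating any fixed exact sampler on fresh data therefore gives $T_n/n\to\infty$ a.s. The linear rate in Corollary 1 depends on selecting larger and larger groups of points together.

## 5. Conclusions

An exactly i.i.d. uniform subsample can be selected from data whose density is unknown. For Hölder densities and sizes a fixed fraction below the deviation point, the optimal probability of needing more than $N$ observations has order $\min(1,nN^{-\beta/q})$. Not knowing the density thus costs asymptotically nothing when $\beta>q$, whereas for $\beta<q$ it raises the data requirement to order $n^{q/\beta}$. More generally, exactness depends on one-sided inference for the density ratio.

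The constants in the EDS algorithm are large, it requires $\beta$, $L$, and $b$ as inputs, and we have not tested it numerically. Our rates assume a known support. For an unknown convex support we have proved existence only. The moment of order exactly $\gamma_*$ is also left open.

## Appendix A. Density Estimation and Coins for the EDS Algorithm

Cut the unit cube into $d=s^q$ congruent subcubes. For $u\in\mathbb R^d$, there is a unique polynomial $F_u$, of degree less than $s$ in each variable, whose averages on the subcubes are $u_1,\dots,u_d$. Indeed, in one dimension a polynomial with zero average on $s$ disjoint intervals has $s$ roots, and the general case follows by taking tensor products. The map $u\mapsto F_u$ is linear, and $F_{\mathbf 1}=1$ for $\mathbf 1=(1,\dots,1)$.

Let $R\subset[0,1]^q$ be a cube of side $\sigma$, and let $x\in R$ have coordinates $z\in[0,1]^q$ relative to $R$. If $u$ is the vector of subcube averages of $f$ on $R$, then
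$$|F_u(z)-f(x)|\le C\sigma^\beta,\tag{9}$$
because Taylor polynomials of degree less than $s$ are reproduced. The same holds for $\tilde f$ when $R$ lies in a block.

Replacing $u$ by its empirical version from $m$ observations adds a mean absolute error of at most $C(m\sigma^q)^{-1/2}$. Taking $\sigma=m^{-1/(2\beta+q)}$ and clipping to $[b,L]$ gives the classical bound
$$\sup_{f\in\mathcal H}\ \sup_x\ E_f|\hat f_m(x)-f(x)|\le Cm^{-\gamma_*}.\tag{10}$$

**Lemma 5.** *There are an integer $\kappa=\kappa(q,s,\epsilon)$ and functions $\Gamma_z:\mathbb R^d\to[-\epsilon/2,\epsilon/2]$, for $z\in[0,1]^q$, with the following property for large $N$. If $\xi$ is a token for a level-$\ell$ cube $R$, and $v\in R$ has relative coordinates $z$, then*
$$|E\Gamma_z(\xi/\kappa)-\log\tilde f(v)|\le C(2^\ell h)^\beta .$$

The toss used in Procedure 1 returns heads with probability $\epsilon\pm\Gamma_z(\xi/\kappa)$.

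*Proof.* On a fixed ball around $\mathbf 1$, the function $u\mapsto\log F_u(z)$ is smooth, with derivatives bounded uniformly in $z$. Let $\mathcal P$ be the space of polynomials in $u$ of degree less than $2s$. Let $P_z\in\mathcal P$ be the Taylor polynomial of this function at $\mathbf 1$. The $P_z$ form a bounded set in $\mathcal P$ and vanish at $\mathbf 1$. So there is a smooth, compactly supported $\chi$, equal to $1$ near $\mathbf 1$, with $\|\chi P_z\|_\infty\le\epsilon/4$ for all $z$.

For a smooth, compactly supported $\phi$, put $\mathcal S_\kappa\phi(u)=E\phi(\xi/\kappa)$, where the $\xi_j$ are independent Poisson variables with means $\kappa u_j$. Differentiating the Poisson probabilities gives
$$\partial_j\mathcal S_\kappa\phi(u)=\kappa\,E\big[\phi((\xi+e_j)/\kappa)-\phi(\xi/\kappa)\big].$$
By iteration, each derivative of $\mathcal S_\kappa\phi$ is the expected average of the same derivative of $\phi$ over points within $O(1/\kappa)$ of $\xi/\kappa$. It is therefore bounded. By the law of large numbers, its value at $\mathbf 1$ converges to that derivative of $\phi$ as $\kappa\to\infty$.

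Let $\mathcal T_\kappa:\mathcal P\to\mathcal P$ send $P$ to the Taylor polynomial of $\mathcal S_\kappa(\chi P)$ at $\mathbf 1$. We have shown that this linear map on a finite-dimensional space tends to the identity. Fix $\kappa$ so large that $\mathcal T_\kappa$ is invertible and that $\Gamma_z=\chi\,\mathcal T_\kappa^{-1}P_z$ satisfies $\|\Gamma_z\|_\infty\le\epsilon/2$ for all $z$.

Then $\mathcal S_\kappa\Gamma_z(u)$ and $\log F_u(z)$ have the same Taylor polynomial. Near $\mathbf 1$, they differ by at most $C\|u-\mathbf 1\|^{2s}$. For the subcube averages of $\tilde f$, (2) gives
$$\|u-\mathbf 1\|^{2s}\le CN^{-s\min(\beta,1)/q}\le CN^{-\beta/q}\le Ch^\beta .$$
Combining this with (9) proves the lemma. ∎

## Appendix B. Moments of the Stopping Time

*Proof of Theorem 4(i).* We construct a coin with head probability $\phi=b/(2f(x))$ for any given $x$, and use it for acceptance-rejection sampling. The construction is a randomized series, as in Rhee and Glynn (2015), with terms arranged to stay bounded.

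Put $p=1/\gamma_*>2$, and fix $p'\in(2,p)$. By (10), for $\varepsilon\le1$ there is an estimator $\hat\phi_\varepsilon\in[b/(2L),1/2]$ that uses at most $C\varepsilon^{-p}$ observations and has $E|\hat\phi_\varepsilon-\phi|\le\varepsilon$. Let $A$ be a large constant, and put $\varepsilon_k=A^{-k-1}$. We define statistics $D_0,D_1,\dots$ such that
$$|D_k|\le2\varepsilon_{k-1},\qquad |\rho_k|\le\varepsilon_k,\quad\text{where }\rho_k=\phi-\sum_{j\le k}ED_j .\tag{11}$$
Take $D_0=\hat\phi_{\varepsilon_0}$. Given $D_0,\dots,D_k$, let $\bar D_j$ be the average of $\lceil A^{p'(k+1-j)}\rceil$ copies of $D_j$. Let $D_{k+1}$ be $\hat\phi_{\varepsilon_{k+1}/2}-\sum_{j\le k}\bar D_j$, clipped to $[-2\varepsilon_k,2\varepsilon_k]$. All these ingredients use disjoint observations.

By Hoeffding's lemma, $\Xi=\sum_{j\le k}(\bar D_j-ED_j)$ is sub-Gaussian with variance parameter at most
$$4\varepsilon_k^2\sum_{i\ge1}A^{(2-p')i}\le8A^{2-p'}\varepsilon_k^2 .$$
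Before clipping, $D_{k+1}$ equals $\rho_k-\Xi+(\hat\phi_{\varepsilon_{k+1}/2}-\phi)$. Clipping is 1-Lipschitz, and it changes $\rho_k-\Xi$ by at most $(|\Xi|-\varepsilon_k)_+$. Hence
$$|\rho_{k+1}|\le\frac{\varepsilon_{k+1}}2+2\varepsilon_k\int_1^\infty e^{-A^{p'-2}u^2/16}\,du\le\varepsilon_{k+1}$$
for large $A$. This proves (11).

Let $N_k$ be the number of observations that $D_k$ uses. For a constant $C_0$ not depending on $A$, we have $N_0\le C_0A^p$ and
$$N_{k+1}\le C_0A^{p(k+2)}+2\sum_{j\le k}A^{p'(k+1-j)}N_j .$$
If $4\sum_{i\ge1}A^{(p'-p)i}\le1$, induction gives $N_k\le2C_0A^{p(k+1)}$.

Choose $k\ge1$ with probability $w_k=(A-1)A^{-k}$, and return heads with probability $D_0+D_k/w_k$. This number lies in $[0,1]$, because $|D_k|/w_k\le2/(A-1)\le b/(2L)$ for large $A$. By (11), the overall head probability is $\phi$.

Read a candidate $x$, toss this coin using fresh data, and repeat until heads appears. Since $f\phi=b/2$, the accepted point is exactly uniform, and the expected number of trials is $2/b$. The number $\tau$ of observations in one trial satisfies $P(\tau>u)\le Cu^{-1/p}$. By Wald's identity,
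$$N\,P_f(T>N)\le E_f\min(T,N)\le\frac2b\,E\min(\tau,N)\le CN^{1-1/p}.\qquad∎$$

*Proof of Theorem 4(ii).* Suppose that $E_fT^\gamma<\infty$. We may assume $\gamma_*<\gamma<1/2$. Use the perturbations (8) with a single cube $I$ of side $h$, written $f_I$ and $\zeta_I$, and let $h\to0$. Put $N=\lceil h^{-2\beta-q}\rceil$. The likelihood ratio of $f_I$ to $f$ after $j$ observations is
$$\mathcal L_I(j)=\zeta_I^{-j}\prod_{i\le j}\big(1+a\psi_I(X_i)\big).$$
Exactness under $f_I$ gives $E_f[\mathcal L_I(T);\,Y_1\in I,\ T\le N]\le|I|$. Let $\mathcal L$ be $\mathcal L_I(T)$ for the cube $I$ that contains $Y_1$. Summing over $I$ gives
$$E_f[\mathcal L-1;\ T\le N]\le P_f(T>N).\tag{12}$$

We bound $\mathcal L-1$ from below in two ways. First, let $j_0=(4\cdot3^qLh^q)^{-1}$, which is at most $N$. The point $Y_1$ is among the first $T$ observations, so on $\{T\le j_0\}$,
$$\mathcal L\ge(1+a)e^{-a/4}\ge1+a/4 .$$

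Second, the variables $\xi_i=\log(1+a\psi_I(X_i))$ are nonnegative and satisfy $E_f\xi_i^2\le Ca^2h^q$ and $E_f\xi_i\ge\log\zeta_I-Ca^2h^q$. For nonnegative i.i.d. variables, the Chernoff bound and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$P\Big(\sum_{i\le j}(\xi_i-E\xi_i)\le-u\Big)\le\exp\Big(-\frac{u^2}{2jE\xi_1^2}\Big).$$
For $j\le N$ we have $a\sqrt{jh^q}\le2$, and hence $ja^2h^q\le2a\sqrt{jh^q}$. Take a union bound over the $h^{-q}$ cubes and over $j\le N$. Except on an event of probability at most $h^{2\beta}$,
$$\mathcal L_I(j)-1\ge\log\mathcal L_I(j)\ge-Ca\sqrt{jh^q\log(1/h)}\qquad\text{for all }I\text{ and all }j\le N .$$
On the exceptional event, $\mathcal L-1\ge-1$. Substituting these bounds in (12) gives
$$\frac a4\,P_f(T\le j_0)\le P_f(T>N)+Ca\sqrt{h^q\log(1/h)}\;E_f[\sqrt T;\,T\le N]+h^{2\beta}.\tag{13}$$

Put $\sigma=\gamma(2\beta+q)-\beta>0$. The moment assumption gives
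$$P_f(T>N)=O(N^{-\gamma})=O(h^{\beta+\sigma}),\qquad h^{q/2}E_f[\sqrt T;\,T\le N]=O(h^{q/2}N^{1/2-\gamma})=O(h^\sigma).$$
Since $a=a_0h^\beta$, the right side of (13) is $o(a)$. The left side is $(1/4-o(1))a$, because $j_0\to\infty$ and $T<\infty$ a.s. This is a contradiction. ∎
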